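# Private Online Clustering of Bandits: The Price of Hidden Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online clustering of bandits when everything shared between users must be $\varepsilon$-differentially private with respect to a user's whole history. We assume no gap between clusters and no regularity of items. For a constant number of items per round, we determine the minimax regret up to logarithmic factors as a function of the user frequencies. Under random arrivals, each hidden cluster pays the cost of its $d/\varepsilon$ most frequent users learning alone, plus a dimension-free cost per user, whatever data the other users hold. Under an arbitrary arrival order, the number of users who pay in full is still only linear in the number of clusters. For finite model classes, however, no guarantee for individual clusters is then possible: outsiders can make collaboration useless to a cluster of any polynomial size.

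## 1 Introduction

Linear bandits are a standard model of recommendation. Items have feature vectors in $\mathbb R^d$, and each user has an unknown weight vector that must be learned while she is being served. With a few items on offer per round, a user served in isolation for $N$ rounds suffers regret of order $\sqrt{dN}$. Online clustering of bandits [Gentile et al., 2014] reduces this cost by finding users who share a weight vector.

Li et al. [2019] extended the model to users with unequal frequencies. They also pointed out that their algorithm SCLUB works from the current user's data and cluster-level aggregates, and offered this as a form of privacy protection. The aggregates carry no formal guarantee, however. After a split, the statistics of the new cluster are exactly those of one user. We ask what this architecture can achieve when the aggregates must be differentially private for each user's entire history.

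Hidden clusters raise two difficulties. (a) Private estimation usually averages over users known to be alike. Here the server does not know whom to average, a cluster may be a tiny part of the population, and without a gap the partition cannot be recovered. (b) A user's data can support only a limited number of releases. The server may spend them on other clusters that merely look compatible with her.

For the first difficulty, we publish a list of weight vectors and never estimate a partition. Users vote privately for vectors that would improve on their best published choice, and each user selects from the list by herself. For the second, we limit the rate of publication so that few users run out of votes.

Our contributions are the following.

1. For arbitrary frequencies, we give a private algorithm with a regret bound for every hidden cluster. It needs neither the number $m$ of clusters nor any assumption on users outside the cluster.
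2. For arbitrary arrival orders, we bound the total regret, with only $\tilde O(md^2/\varepsilon)$ users paying the cost of learning alone.
3. We prove matching lower bounds, profile by profile. They show that the cost of privacy and the cost of not knowing the clusters simply add.
4. For finite model classes and arbitrary orders, we show that this fails for individual clusters by more than any polynomial.

### 1.1 Related work

The analyses of Gentile et al. [2014] and Li et al. [2019] need a gap between clusters and regular items. Li et al. [2025] weaken the regularity but keep a gap and a minimum eigenvalue. Liu et al. [2022] give a federated algorithm under a cluster-based variant of differential privacy, again with a gap and regular items. Non-private multi-armed versions of the problem are studied by Pal et al. [2023] and Lu and Zhang [2026].

Shariff and Sheffet [2018] protect single rounds of a linear bandit. Huang et al. [2023] protect whole users, who share one weight vector and appear equally often. Their algorithm needs diversity and margin conditions. Asi et al. [2023] make $\tilde O(\log^2 M/\varepsilon)$ mistakes with $M$ experts, one of which is perfect. Treating an $m$-tuple of weight vectors as one expert would put $m^2d^2$ in that bound. We know of no earlier regret bound for hidden clusters under user-level differential privacy.

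We borrow several tools.

- Charging a user only for releases that she supported goes back to Gupta et al. [2010] and Kaplan et al. [2021]. Making this purely private by subsampling is due to Ghazi et al. [2024], and Lemma 5 adapts these arguments.
- Our continual server adapts the weights of online set cover [Alon et al., 2003].
- Exploration uses inverse gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020], in epochs as in Simchi-Levi and Xu [2022].
- Our test follows the residual estimation of Kong and Valiant [2018] and Foster et al. [2019], without their conditions on the covariance.
- That privacy prevents overfitting [Dwork et al., 2015] and limits mutual information [McGregor et al., 2010] is well known.

## 2 Model and Problem Definitions

There are $n$ users and $T\ge16$ rounds, with at most one user per round. User $i$ has an unknown weight vector $\theta_i$ in the unit ball of $\mathbb R^d$. Users with the same vector form a cluster, and there are at most $m$ clusters.

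At each visit, user $i$ is offered $L\ge2$ items $\mathcal X=(x_1,\dots,x_L)$ in the unit ball. The tuple is drawn from an arbitrary unknown distribution $\rho_i$. Item $x$ has reward $\theta_i^\top x$ plus centered noise that is $1$-sub-Gaussian given $\mathcal X$. These data are i.i.d. across her visits and independent across users. Only the reward of the recommended item is observed.

Her regret $R_i$ is the sum over her visits of $\max_a\theta_i^\top x_a-\theta_i^\top x$, where $x$ is the recommended item. We write $R(C)=\sum_{i\in C}\mathbb E R_i$.

**Arrivals.** Let $T_i$ be the number of visits of user $i$. Under *random arrivals*, users are drawn independently from an unknown distribution $p$, and we put $\tau_i=p_iT$. Under an *arbitrary order*, the sequence of users is any sequence fixed in advance. We number the users by decreasing $\tau_i$ or $T_i$, respectively.

**Privacy.** The *record* of a user consists of her arrival times, item sets, potential rewards and random seed. After each round, a trusted server that has seen the interaction so far may write on a public board. A recommendation may depend only on the board and on the current user's own history, item set and seed. This is the billboard model of Hsu et al. [2014].

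Fix $0<\varepsilon\le1$. An algorithm is *$\varepsilon$-private* if, for every collection of records, deleting one record changes the probability of any event about the board by a factor of at most $e^{\varepsilon}$ in either direction. The deleted user's rounds become idle, so her frequency is protected too.

Such an algorithm is also *jointly $\varepsilon$-private* [Kearns et al., 2014]. This weaker notion needs no board and imposes the same bound on the recommendations made to the other users.

The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(ndLT/\varepsilon)$.

## 3 Algorithm

We call the algorithm PCLUB. Let $\lambda=\lceil C_0\ln(ndLT/\varepsilon)\rceil$ for a large absolute constant $C_0$. Let $G$ be a $1/T$-net of the unit ball with $0\in G$ and $|G|\le(3T)^d$, and put $D=\lceil\log_2|G|\rceil$. The board holds lists $\mathcal L_1,\dots,\mathcal L_\lambda\subseteq G$, each initially $\{0\}$.

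The policy $\mathrm{IGW}(g,\gamma)$ finds an index $\hat a$ maximizing $g^\top x_a$. It plays each $a\ne\hat a$ with probability $1/(L+\gamma g^\top(x_{\hat a}-x_a))$, and plays $\hat a$ otherwise.

> **Algorithm 1: User $i$.** Set $g_0=0$. For epochs $k=1,2,\dots$, with $N_k=8^k\lambda$ and $\gamma_k=\sqrt{LN_k}$:
>
> 1. Play $\pi_k=\mathrm{IGW}(g_{k-1},\gamma_k)$. The first $N_k$ visits of the epoch form its *sample*, with loss $Q_{i,k}(g)=\sum(y-g^\top x)^2$ over the recommended items $x$ and their rewards $y$.
> 2. When the server closes the epoch, let $g_k$ minimize $Q_{i,k}$ over $\mathcal L_k$.
> 3. If $g_k$ fails the test below, go *solo*. Restart from epoch 1 on fresh visits, with $G$ in place of each list, $\gamma_k=\sqrt{LN_k/D}$ and epochs of exactly $N_k$ visits. Run no more tests and join no new elections.

**Test.** To test $g$, split the sample into $\lambda$ blocks of $8^k$ visits. Within a block, let $x_s$ be the item recommended at visit $s$ and let $r_s=y_s-g^\top x_s$. Let $\Sigma_s$ be the mean of $xx^\top$ under $\pi_k(\cdot\mid\mathcal X_s)$, and let $\Sigma=\sum_s\Sigma_s$. Compute
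$$U=\sum_{s\ne s'}r_sr_{s'}\,x_s^\top\Sigma^{+}x_{s'}.$$
The test passes if $U\le\lambda^2\sqrt d$ in at least half of the blocks.

**Elections.** The server secretly makes each user a *voter*, independently with probability $\varepsilon/2$. An election has an epoch $k$, a margin $r$ and a cap $h$.

- On joining, user $i$ stores the current value $q_i=\min_{\mathcal L_k}Q_{i,k}$.
- She *supports* $g$ if $Q_{i,k}(g)\le q_i-r$ and she has been hit fewer than $h$ times in this election.
- She is *hit* when the election posts a vector that she supports.

Put $H=\lambda^2h$ and $\eta=1/(2H)$. In a *ballot* on $g$ with threshold $z$, the server computes the *count* $c$ of voters who support $g$. It posts $g$ to $\mathcal L_k$ with probability $1/(1+e^{-\eta(c-z)})$.

> **Algorithm 2: Phased server, for random arrivals.** Let $h=1$ and $V_j=3T(2/3)^{j-1}$. After each round $2^s$, and for each $k$:
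>
> 1. Take the users who completed their epoch-$k$ sample in rounds $(2^{s-1},2^s]$.
> 2. For $j=1,2,\dots$ while $V_j\ge3\lambda$, let them join a new election with margin $V_j/3$. Hold one ballot on each $g\in G$, with threshold $(D+\lambda)/\eta$.
> 3. Close epoch $k$ for these users.

> **Algorithm 3: Continual server, for arbitrary orders.** Let $h=288D\lambda$ and $B=\lambda/\eta$. For each $k,j\le\lambda$, keep a permanent election $(k,j)$ with margin $2j\lambda$. In each election, give every $g$ an independent hidden level $\ell_g\in\{0,\dots,D\}$ with $\mathbb P(\ell_g\le\ell)=2^{\ell-D}$. After every round, idle or not:
>
> 1. If a user has just completed her epoch-$k$ sample, she joins the elections $(k,1),\dots,(k,\lambda)$ and her epoch is closed.
> 2. Each election holds one ballot, with threshold $\ell_gB$, on every $g$ that it has not yet posted.

With either server, a user joins at most $\lambda^2$ elections, so she is hit at most $H$ times.

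## 4 Results

Let $\psi(\tau)=\min\{\tau,\sqrt\tau\}$.

**Theorem 1.** *PCLUB with the phased server is $\varepsilon$-private. Under random arrivals, let $C$ be any set of users with a common weight vector, and let $C^{\mathrm{top}}$ be its $\min\{|C|,\lceil d/\varepsilon\rceil\}$ most frequent members. Then*
$$R(C)\le\tilde O(\sqrt L)\Big(\sum_{i\in C}\psi(\tau_i)+\sqrt d\sum_{i\in C^{\mathrm{top}}}\sqrt{\tau_i}\Big)+1 .$$
*This holds even if the items and rewards of the users outside $C$ are arbitrary fixed sequences. In particular, with $m$ clusters,*
$$R([n])\le\tilde O(\sqrt L)\Big(\sum_{i}\psi(\tau_i)+\sqrt d\sum_{i\le md/\varepsilon}\sqrt{\tau_i}\Big).\tag{1}$$

**Proof (sketch).** A user whose best listed vector is poor supports the net point nearest to her true vector. If many voters of one cluster do so, that point is posted. Hence all but $\tilde O(d/\varepsilon)$ members find a good vector on the list. The list has polynomial size and barely depends on any one user, so selecting from it costs only logarithmic factors. The test limits the regret of the remaining members to that of learning alone. The full proof is in Appendix A. □

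### 4.1 Discussions

First, users may join and leave at different times, so that they cannot wait for their peers to vote. The continual server handles this, again without knowing $m$.

**Theorem 2.** *PCLUB with the continual server is $\varepsilon$-private. For every arrival order,*
$$R([n])\le\tilde O(\sqrt L)\Big(\sum_i\sqrt{T_i}+\sqrt d\sum_{i\le md^2/\varepsilon}\sqrt{T_i}\Big).\tag{2}$$

Second, both bounds are optimal up to $\sqrt L$ and logarithmic factors. This holds for every profile in which the most frequent users appear often enough.

**Theorem 3.** *Let $m\ge2$.*

*(a) Fix $p$ with $\tau_i\ge8d^2$ for $i\le md/\varepsilon$. For every jointly $\varepsilon$-private algorithm, some instance with at most $m$ clusters and a common item distribution has regret $\tilde\Omega$ of the expression in parentheses in (1).*

*(b) Fix $T_1\ge\dots\ge T_n$ with $T_i\ge d^6$ for $i\le md^2/\varepsilon$. For every $\varepsilon$-private algorithm, some order and some instance with at most $m$ clusters have regret $\tilde\Omega$ of the expression in parentheses in (2).*

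In the proof, the first sum is forced without privacy, and the second is forced with the partition revealed. So the two constraints together cost no more than the sum of their separate costs.

Third, Theorem 1 protects each cluster, while Theorem 2 bounds only the total. To examine the difference, replace linear rewards by a finite class $\mathcal F$ of functions bounded by $1$, and let $D=\lceil\log_2(|\mathcal F|+1)\rceil$. Theorems 1 and 2 remain true with $D$ in place of both $d$ and $\sqrt d$ (Appendix B.3). If the partition were public, one continual server per cluster would leave only $\tilde O(D^2/\varepsilon)$ members of each cluster paying more than $\tilde O(\sqrt{LT_i})$. With a hidden partition, no polynomial suffices.

**Theorem 4.** *Fix $k\ge1$, and let $N\ge b\ge200$ be integers. There are a class with $D=O_k(b\ln b)$ and an arrival order of $n=b^{O_k(1)}$ users, with $N$ visits each and $L=2$, for which the following holds. For every $\varepsilon$-private algorithm, some instance has a set $C$ of $b^k$ users with a common reward function and*
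$$R(C)=\Omega\big(|C|\sqrt{bN}\big).$$
*All users in this instance have reward functions in the class.*

Thus about $D^k$ like-minded users do no better, up to logarithmic factors, than if each learned alone.

Fourth, we note the scope of these results. They concern pure privacy. PCLUB enumerates $G$ and so takes time exponential in $d$, and we report no experiments. When the gaps are large and privacy is not required, the gap-dependent bound of SCLUB can be smaller than (1).

## 5 Conclusions and Future Work

Under random arrivals, a hidden cluster can collaborate privately whatever the rest of the population looks like, and the price of privacy is set by its $d/\varepsilon$ highest frequencies. Under arbitrary orders, hidden clusters remain affordable in total, but for finite classes they can interfere with one another without any polynomial limit.

We do not know whether this interference occurs for linear rewards in low dimension. Other open questions are the optimal dependence on $L$, the rates under approximate privacy, and what is achievable in polynomial time.

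## A Proof of Theorem 1

Call an event *rare* if its probability is at most $(ndLT\lambda/\varepsilon)^ce^{-\lambda/c}$ for an absolute constant $c$. For large $C_0$, all rare events below contribute at most $1$ in total to the regret bounds. Lemmas 5–7 apply to both servers and are conditional on the arrival sequence.

Let $g_i^*$ be the point of $G$ nearest to $\theta_i$. For an epoch $k$ of user $i$ with a complete sample, define
$$X(g)=Q_{i,k}(g)-Q_{i,k}(\theta_i),\qquad e(g;\mathcal X)=\sum_a\pi_k(a\mid\mathcal X)\big((g-\theta_i)^\top x_a\big)^2 .$$
With $\mathcal X\sim\rho_i$, let
$$\bar e(g)=\mathbb E\,e(g;\mathcal X),\qquad u(g)=\mathbb E\min\{\gamma_ke(g;\mathcal X),1\}.$$
She is *unserved* in a non-solo epoch $k$ if $X(g_k)>3\lambda^2$. Let $\mathcal U_i$ be the event that this happens in some epoch.

**Lemma 5.** *Fix all records, the hidden levels, and the voter status of all users but $i$. Let $P_1$ and $P_0$ be the laws of the ballot outcomes when $i$ is and is not a voter. For every event $E$,*
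$$P_1(E)\le2P_0(E),\qquad P_0(E)\le e^4P_1(E)+e^{-\lambda}.$$
*Consequently PCLUB is $\varepsilon$-private, and*
$$\mathbb P(\mathcal U_i)\le\frac{2e^4}{\varepsilon}\,\mathbb P(\mathcal U_i\text{ and $i$ is a voter})+e^{-\lambda}.\tag{3}$$

**Proof.** The past outcomes determine the next ballot and the users who support its candidate. Consider the ballots whose candidate $i$ supports. Let $Y_s$ indicate a post, and let $p_s$ be its conditional probability under $P_0$. Then
$$\frac{dP_1}{dP_0}=\prod_s\frac{e^{\eta Y_s}}{1+p_s(e^\eta-1)} .$$
Since $\sum Y_s\le H$, the ratio is at most $e^{1/2}<2$. By Lemma 8, $\sum p_s\le2H+2\lambda\le4H$ except with $P_0$-probability $e^{-\lambda}$. When this holds, the ratio is at least $e^{-2\eta\cdot4H}=e^{-4}$. This proves both inequalities, and (3) follows by averaging.

With $i$ deleted, the law is $P_0$. With $i$ present, it is $(1-\frac\varepsilon2)P_0+\frac\varepsilon2P_1$. The ratio lies in $[1-\frac\varepsilon2,1+\frac\varepsilon2]\subseteq[e^{-\varepsilon},e^\varepsilon]$. □

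**Lemma 6.** *Outside a rare event, the following hold for every complete non-solo sample of user $i$, and for every $g$ that equals $g_i^*$ or is ever on the board.*

*(a) $X(g)\ge N_k\bar e(g)/4-\lambda$.*

*(b) $X(g_i^*)\le\lambda$ and $X(0)\le3T$.*

*(c) If $N_k\bar e(g)\le16\lambda^2$, then $g$ passes the test. If $g$ passes, then $u(g)\le16\lambda^3\sqrt d\,L/\gamma_k$.*

**Proof.** By Lemma 5 we may assume that $i$ is not a voter. The whole board is then independent of her record, and we condition on it. Given her earlier epochs, her sample is i.i.d.

Fix $g$. One visit adds $v^2+2v\xi$ to $X(g)$, where $v=(\theta_i-g)^\top x\in[-2,2]$ and $\xi$ is the noise. We have
$$\mathbb E[e^{-(v^2+2v\xi)/4}\mid x]\le e^{-v^2/8}\le1-v^2/16,\qquad\mathbb E[e^{(v^2+2v\xi)/4}\mid x]\le e^{3v^2/8}.$$
The first bound gives, for every $t>0$,
$$\mathbb P\big(X(g)<N_k\bar e(g)/4-t\big)\le e^{-t/4}.\tag{4}$$
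The second gives (b), because $|v|\le1/T$ for $g_i^*$, $|v|\le1$ for $0$, and $\lambda\le N_k\le T$. For a fixed $g$, (c) is Lemma 10.

A union bound finishes the proof once the expected size of the board is polynomial. At most $nH$ posts have a positive count. Realize each potential ballot by an independent uniform variable. The probability that this variable and the threshold would allow a post at count $0$ is at most $2^{1-D}$. There are at most $\lambda^2T|G|$ ballots, so the expected number of such posts is at most $2\lambda^2T$. □

**Lemma 7.** *Suppose that each epoch $k$ of user $i$ has at most $10N_k$ visits. Up to the contribution of a rare event,*
$$\mathbb ER_i\le\tilde O\big(\sqrt{LT_i}\big)\big(1+\sqrt d\,\mathbb P(\mathcal U_i)\big).$$

**Proof.** Each item set is independent of the past. So it suffices to bound the sum, over her visits, of the expected regret of the current policy on a fresh item set.

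Let $a_k=\mathbb E_{\mathcal X}\,\alpha(g_k)$, with $\alpha$ as in Lemma 9. That lemma gives
$$a_k\le8u(g_k)+L/\gamma_k+a_{k-1}/16,\qquad a_0\le2 .$$
Suppose that $u(g_l)\le AL/\gamma_l$ in every epoch $l\le k$, where $A\ge\lambda$. Since $\gamma_k=\sqrt8\,\gamma_{k-1}$, induction gives $a_k\le12AL/\gamma_k$. By Lemma 9, epoch $k+1$ then costs $O(ALN_k/\gamma_k)$. It starts only if $N_k\le T_i$. Epoch 1 costs $O(\min\{\lambda,T_i\})$. The total is therefore $O(A\sqrt{LT_i})$ for non-solo epochs and $O(A\sqrt{LDT_i})$ for solo epochs.

We now find $A$ in each case, using Lemma 6.

- Outside $\mathcal U_i$, part (a) gives $N_k\bar e(g_k)\le16\lambda^2$ in every epoch. She passes every test, and $u\le\gamma_k\bar e$ allows $A=16\lambda^2$.
- On $\mathcal U_i$, every $g_k$ that she uses before going solo has passed the test. Part (c) allows $A=16\lambda^3\sqrt d$.
- Solo epochs use fresh data. Apply (4) with $t=4D+\lambda$ to all of $G$, and use $X(g_k)\le X(g_i^*)\le\lambda$. This gives $N_k\bar e(g_k)=O(D+\lambda)$ outside a rare event, which allows $A=O(\lambda)$.

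Since $D=\tilde O(d)$, the lemma follows. □

**Proof of Theorem 1.** Privacy is Lemma 5.

*Epoch lengths.* Let $T_i(t)$ count the visits of $i$ in the first $\min\{t,T\}$ rounds. Since $e^{1/2}+e^{-3/2}<2$, we have $\mathbb E\,e^{(T_i(2t)-4T_i(t))/2}\le1$. Also $\mathbb Ee^{T_i}\le e^{2\tau_i}$. So outside a rare event,
$$T_i(2t)\le4T_i(t)+\lambda\quad\text{and}\quad T_i\le2\tau_i+\lambda\qquad\text{for all }i,t.$$
Condition on such a sequence. If $S_k$ counts her visits up to the end of epoch $k$, then $S_k\le4(S_{k-1}+N_k)+\lambda$. Induction gives $S_k\le10N_k$, so Lemma 7 applies.

*Unserved users.* Assume the conclusions of Lemma 6 for all $i\in C$. Their proof used nothing about the other records except independence from hers. Let $g^*$ be the common net point of $C$.

Fix a phase $s$ and an epoch $k$. For a participating voter of $C$, let $b^j$ be her minimum of $X$ over $\mathcal L_k$ after $j-1$ elections. Then $b^1\le X(0)\le V_1$. Say that she *drops out at $j$* if $b^j\le V_j$ and $b^{j+1}>V_{j+1}=2V_j/3$. In that case:

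- She was not hit in election $j$, since a hit gives $b^{j+1}\le b^j-V_j/3\le V_{j+1}$.
- The vector $g^*$ was not posted, since $X(g^*)\le\lambda\le V_j/3$.
- She supported $g^*$, since $b^j-V_j/3>V_j/3\ge X(g^*)$.

A ballot with count at least $(D+2\lambda)/\eta$ fails with probability at most $e^{-\lambda}$. So outside a rare event, fewer than $(D+2\lambda)/\eta$ voters of $C$ drop out at each $j$. A voter who never drops out ends with $X(g_k)<3\lambda$ and is served.

There are at most $\lambda^3$ triples $(s,k,j)$. Hence $\tilde O(d)$ voters of $C$ are ever unserved, and (3) gives
$$\sum_{i\in C}\mathbb P(\mathcal U_i)=\tilde O(d/\varepsilon).$$

*Regret.* A user with $T_i\le2\lambda$ has regret at most $2T_i=\tilde O(\sqrt{T_i})$. Every other user has $T_i\le4\tau_i$, and we apply Lemma 7 to her. The numbers $\mathbb P(\mathcal U_i)$ lie in $[0,1]$ and sum to $\tilde O(d/\varepsilon)$, so
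$$\sum_{i\in C}\mathbb P(\mathcal U_i)\sqrt{\tau_i}\le\tilde O(1)\sum_{i\in C^{\mathrm{top}}}\sqrt{\tau_i}.$$
Averaging over arrivals with $\mathbb E\sqrt{T_i}\le\psi(\tau_i)$ proves the bound for $C$. Summing over clusters gives (1). □

## B Proofs in the Discussion Part

### B.1 Proof of Theorem 2

Privacy is Lemma 5, and epochs have at most $N_k$ visits. We prove that, for each $k$ and outside a rare event, at most $7mDB$ voters are unserved in epoch $k$. Since $DB=\tilde O(d^2)$, (3) then gives $\sum_i\mathbb P(\mathcal U_i)=\tilde O(md^2/\varepsilon)$, and Lemma 7 gives (2).

*Step 1: fixing the losses.* The epoch-$k$ samples are determined by the records and the history of $\mathcal L_1,\dots,\mathcal L_{k-1}$. That history does not depend on the elections of epoch $k$. Condition on it, on the records and on the set of voters. The joining times and the excess losses $X_i(\cdot)$ of epoch $k$ are now fixed.

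Modify the elections of epoch $k$ in two ways. Ignore voter $i$ unless $|X_i(g_i^*)|\le\lambda$ and $X_i(0)\le3T$. Let her support $g$ only if, in addition, $X_i(g)\ge-\lambda$.

Run both versions with the same levels and the same uniform variables. As long as they agree, modified counts are at most the true counts, so a ballot that fails in the true version also fails in the modified one. On the event of Lemma 6, the counts are equal whenever the true version posts. So the versions coincide outside a rare event, and we analyze the modified one.

Let $b_i$ be the minimum of $X_i$ over $\mathcal L_k$ when voter $i$ joins, and let
$$U_j=\{i:b_i\ge(2j+1)\lambda\}.$$
Every unserved voter is in $U_\lambda$. Fix election $(k,j)$. Until she has been hit $h$ times, voter $i$ supports exactly
$$G_i=\{g:-\lambda\le X_i(g)\le b_i-2j\lambda\}.$$
This set is empty unless $i\in U_{j-1}$.

*Step 2: counts are at most $2DB$.* The count of $g$ rises by at most one between its ballots. A ballot with count at least $DB$ succeeds with probability at least $1/2$. To reach a count above $2DB\ge DB+D+\lambda$, the vector must fail at least $D+\lambda$ such ballots. By a union bound over $G$, this is rare.

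*Step 3: weights.* Let $c_1,\dots,c_t$ be the counts of the ballots on $g$ so far, and let $c^*$ be their maximum. Define
$$w(g)=\min\{1,2^{c^*/B-D}\},\qquad F(g)=1-\mathbb E_\ell\prod_{s\le t}\frac1{1+e^{\lambda(c_s/B-\ell)}},$$
where $\ell$ has the law of a hidden level. Then
$$w(g)/4\le F(g)\le3w(g).\tag{5}$$
For the lower bound, $\mathbb P(\ell\le c^*/B)\ge w(g)/2$, and for such $\ell$ one factor is at most $1/2$. For the upper bound,
$$F(g)\le\mathbb P(\ell\le c^*/B+1)+T\sum_{\ell>c^*/B+1}2^{\ell-D}e^{-\lambda(\ell-c^*/B)}\le3\cdot2^{c^*/B-D}.$$

Counts are determined by past outcomes, so the hidden levels remain independent given those outcomes. Hence a ballot that raises $F(g)$ from $F$ to $F'$ posts $g$ with conditional probability $(F'-F)/(1-F)$.

*Step 4: the total weight grows slowly.* For a fixed $G'\subseteq G$, the product
$$\prod_{g\in G'}\frac{\mathbf 1\{g\text{ not yet posted by this election}\}}{1-F(g)}$$
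is therefore a martingale with mean one. By Ville's inequality, except with probability $e^{-\lambda}$, we have $\sum_{G'}F(g)\le\lambda$ as long as no member of $G'$ is posted.

Apply this to the polynomially many fixed sets $\{g:-\lambda\le X_i(g)\le z\}$, for integers $-\lambda\le z\le3T$. If $G_i$ is nonempty, the set with $z=\lceil b_i\rceil-1$ contains $G_i$ and has no posted member when $i$ joins. By (5), $\sum_{G_i}w(g)\le4\lambda$ at that time.

Her joining multiplies these weights by at most $2^{1/B}\le1+1/B$, and weights grow in no other way. So the final total weight satisfies
$$W:=\sum_gw(g)\le1+4\lambda|U_{j-1}|/B .$$

*Step 5: few voters reach the cap.* At most $6W$ posts occur at ballots where the updated weight is at least $1/6$. At the other ballots $F'\le1/2$, so their posting probabilities sum to at most $2\sum_gF(g)\le6W$. By Lemma 8, outside a rare event the number of posts is at most
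$$18W+\lambda\le2\lambda+72\lambda|U_{j-1}|/B .$$
Each post hits at most $2DB$ voters. Since $h=288D\lambda$, at most $B+|U_{j-1}|/2$ voters are hit $h$ times.

*Step 6: conclusion.* Fix a cluster, with net point $g^*$. Consider its members in $U_j$ who never reach the cap. Each has $|X_i(g^*)|\le\lambda\le b_i-2j\lambda$. So each supports $g^*$, and $g^*$ was not listed when she joined. They are all counted in the ballot on $g^*$ just after the last of them joins. By Step 2 they number at most $2DB$. Therefore
$$|U_j|\le2mDB+B+|U_{j-1}|/2 .$$
Iterating gives $|U_\lambda|\le6mDB+n2^{-\lambda}\le7mDB$. □

### B.2 Proof of Theorem 3

We use $L=2$, repeating an item for larger $L$, and standard normal noise. Information is measured in nats and is conditional on the arrivals. We draw the instance at random and bound the average regret.

Deleting $u$ users changes probabilities by a factor of at most $e^{\varepsilon u}$. So if their deletion makes a private output independent of a variable $\zeta$, then
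$$I(\zeta;\text{output})\le\varepsilon u.\tag{6}$$
The same holds conditionally.

At the cost of a factor $O(\ln T)$, we restrict each sum in the theorem to one dyadic bucket of users. In (b) the bucket has $T_i\in[N,2N)$. In (a) it has $\tau_i\in[2N,4N)$, and if $\tau_i\ge8$, Chebyshev's inequality gives $T_i\in[N,8N]$ with probability at least $1/2$. Users with $\tau_i<8$ form one more bucket with $N=1$. For them $\mathbb P(T_i=1)=\Omega(\tau_i)$.

*The first sums.* Use Lemma 11 with $s=1$, items $\pm e_1$ and $\theta_i=\Delta a_ie_1$, for independent uniform signs $a_i$. There are two clusters. The other records are independent of $a_i$ and of the record $Z_i$ of user $i$. So her recommendations carry no information about $a_i$ beyond $Z_i$. Each user with $T_i\in[N,8N]$ has regret $\Omega(\sqrt N)$.

*The second sum in (a).* Form at most $m-1$ groups of at most $\lceil d/(200\varepsilon)\rceil$ users, covering a constant fraction of the bucket. All other users get $\theta=0$. Use Lemma 11 with $s=d$, items $\pm e_j$, and an independent $\theta=\Delta a$ for each group. Then $\|\theta\|^2=d^2/(4000N)\le1$.

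Let $V$ consist of $Z_i$ and the recommendations to $i$. Apply joint privacy and (6), deleting the rest of her group. This gives
$$I(a;V)\le d/500+d/200\le d/100 .$$
So she has regret $\Omega(\sqrt{dN})$, which proves (a).

*The second sum in (b).* If $d$ is bounded by a constant, or the bucket has $O(m)$ users, the previous construction covers a constant fraction of the bucket. Otherwise let $u$ be the bucket size divided by $m-1$, rounded down, and put
$$s=\lfloor(d-1)/2\rfloor,\qquad\kappa=\min\{s,u\},\qquad v=\min\{\lfloor u/\kappa\rfloor,\lfloor s/(10^4\varepsilon)\rfloor\}.$$
We may assume that $\kappa$ exceeds a large constant. Form $m-1$ independent clusters, each with $\kappa$ cohorts of $v$ users. They cover a constant fraction of the bucket, and all other users get $\theta=0$. Each cohort finishes before the next one starts.

For one cluster, draw independent uniform $a_1,\dots,a_\kappa\in\{\pm1\}^s$ and $\sigma\in\{0,1\}^\kappa$. Put $z_k=\sum_{l\le k}\sigma_la_l$. The weight vector and the features of cohort $k$ are
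$$\theta=2s\Delta\,(z_\kappa,-\sigma,1),\qquad\phi_{k,j}=\frac1{2s}\Big(e_j,\ \big(\mathbf 1\{l>k\}a_l(j)\big)_{l\le\kappa},\ -z_{k-1}(j)\Big),$$
with $\Delta$ and the item sets as in Lemma 11. Then $\|\phi_{k,j}\|\le1$, $\|\theta\|^2\le12s^6/(4000N)\le1$, and
$$\theta^\top\phi_{k,j}=\Delta\sigma_ka_k(j).$$

Let $\mathcal B_k$ be the board after cohort $k$, with $\mathcal B_0$ empty. Write $a=(a_1,\dots,a_\kappa)$. The bits $\sigma_{\ge k}$ are independent of $(a,\sigma_{<k},\mathcal B_{k-1})$. Conditionally on $\sigma$, define
$$\begin{aligned}\Phi_k&=\mathrm H(z_k\mid\mathcal B_k,a_{>k}),&\iota_k&=I(a;\mathcal B_k\mid\mathcal B_{k-1}),\\A_k&=\mathrm H(a_k\mid\mathcal B_{k-1},a_{>k}),&A'_k&=\mathrm H(a_k\mid\mathcal B_{k-1},a_{>k},z_{k-1}).\end{aligned}$$
By (6) and the chain rule,
$$\sum_k\iota_k\le\varepsilon v\kappa,\qquad\sum_kA_k\ge\mathrm H(a\mid\mathcal B_\kappa)\ge\kappa(s\ln2-\varepsilon v).$$

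Given $(\mathcal B_{k-1},a_{>k})$, the pair $(a_k,z_{k-1})$ has entropy $A_k+\Phi_{k-1}$. So $z_{k-1}$ has entropy $\Phi_{k-1}+A_k-A'_k$. Also $z_{k-1}+a_k$ has entropy at least $\Phi_{k-1}$, as we see by conditioning on $a_k$. Averaging over the independent bit $\sigma_k$, and then revealing $\mathcal B_k$, gives
$$\Phi_k\ge\Phi_{k-1}+\tfrac12(A_k-A'_k)-\iota_k .$$
Since $\Phi_0=0$ and $\Phi_\kappa\le s\ln(2\kappa+1)$, we obtain
$$\sum_k(s\ln2-A'_k)\le3\varepsilon v\kappa+2s\ln(2\kappa+1).$$

Let $S_k=(\sigma,a_{>k},z_{k-1})$, which determines the features of cohort $k$. Let $J_k$ be the value of $I(a_k;\mathcal B_k,S_k)$ given $\sigma_k=1$. Then $J_k\le s\ln2-A'_k+2\iota_k$, and so
$$\frac1\kappa\sum_kJ_k\le5\varepsilon v+\frac{2s\ln(2\kappa+1)}\kappa\le\frac s{1000}.$$
At least half of the cohorts therefore have $J_k\le s/500$. For a user $i$ in such a cohort, given $\sigma_k=1$,
$$I(a_k;\mathcal B_k,S_k,Z_i)\le J_k+I(a;Z_i\mid S_k)+I(\mathcal B_k;Z_i\mid a,\sigma)\le\frac s{500}+\frac s{500}+\varepsilon\le\frac s{100}.$$
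The middle term is bounded by Lemma 11, and the last by (6). By Lemma 11 and $\mathbb P(\sigma_k=1)=1/2$, her regret is $\Omega(\sqrt{dN})$. □

### B.3 Finite classes and the proof of Theorem 4

For a finite class, take $G=\mathcal F\cup\{0\}$ and put $D$ for $d$ in $\lambda$. Linearity was used only in the test, so we replace step 3 of Algorithm 1. The user keeps $g_k$ unless the minimizer of $Q_{i,k}$ over $G$ is better by more than $4D+4\lambda^2$. In that case she uses the minimizer.

Apply (4) with $t=4D+\lambda$ to all of $G$. Outside a rare event, a served user keeps $g_k$, and every user's choice has $N_k\bar e=O(D+\lambda^2)$. So Lemma 7 holds with $D$ in place of $\sqrt d$. The analyses of the servers are unchanged.

**Proof of Theorem 4.** Let $Y$ be a finite abelian group and let $\Delta^2=b/(200N)$. The class consists of the functions $f_y(x)=\Delta x_y$ on $\{\pm1\}^Y$, for $y\in Y$.

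A user is specified by a map $\chi:Y\to\mathbb Z_{2^b}$ and a label $\ell$ in its range. At each visit we draw independent uniform signs $(\xi_l)_{l\in\mathbb Z_{2^b}}$. She is offered $\pm x$, where $x_y=\xi_{\chi(y)}$. The mean rewards are $\pm\Delta\xi_\ell$, and the noise is standard normal. Thus $f_y$ is a valid reward function for her whenever $\chi(y)=\ell$. Her regret lies in $[0,2\Delta N]$.

We build random instances $\mathcal I_0,\dots,\mathcal I_k$. The instance $\mathcal I_r$ has a group $Y_r$, a secret $c\in Y_r$, and $n_r$ users who arrive in $b^r$ consecutive stages. Each stage has one *marked* user, and every marked user satisfies $\chi(c)=\ell$.

*Construction.* The instance $\mathcal I_0$ has one user, with $Y_0=\mathbb Z_{2^b}$, $\chi$ the identity, and $\ell=c$ uniform.

For $r\ge1$, let $M=200k^2bn_{r-1}$ and $Y_r=\mathbb Z_M^b\times Y_{r-1}$. View $\mathbb Z_M^b$ as the leaves of an $M$-ary tree of depth $b$. Draw a uniform leaf $z^*$ and a uniform function $K$ from the leaves to $Y_{r-1}$.

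The instance consists of $b$ consecutive blocks. In block $t$, each of the $M$ children $v$ of the node $z^*_{<t}$ runs an independent copy of $\mathcal I_{r-1}$, with secret $c_v$. These copies run in parallel, stage by stage.

The child on the path to $z^*$ is *linked*, and every other child is linked independently with probability $1/2$. On the leaves below $v$, let $K_v=K$ if $v$ is linked. Otherwise let $K_v$ be a fresh uniform function. A user $(\chi,\ell)$ of copy $v$ becomes $(\chi',\ell)$, where
$$\chi'(z,y)=\begin{cases}\chi\big(y-K_v(z)+c_v\big)&\text{if $z$ is below }v,\\0&\text{otherwise.}\end{cases}$$
Her label is still in the range of her map.

The marked users of $\mathcal I_r$ are those of the copies on the path to $z^*$. They all satisfy $\chi'(c)=\ell$ for $c=(z^*,K(z^*))$. We have $n_r=200k^2b^2n_{r-1}^2$. Hence $n_k=b^{O_k(1)}$ and $\ln|Y_k|=O_k(b\ln b)$.

*Claim.* Fix a stage of $\mathcal I_r$, and let $\mathcal B$ be any $\varepsilon$-private function of the records up to and including that stage. Suppose that each user acts on $\mathcal B$, her map $\chi$, her seed, the signs drawn so far and her past rewards. Then the marked user of that stage has expected regret at least $(0.33-r/(5k))\Delta N$.

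For $r=0$, delete the user from the input of $\mathcal B$. By privacy, her true regret is at least $e^{-1}$ times her regret after this change. Now $\mathcal B$ is independent of her record, and her observations carry at most $N\Delta^2/2=b/400$ nats about $\ell$.

Let $\mu$ be the posterior of $\ell$ before a visit. Then $\mathbb E\|\mu\|_2^2$ is the probability that a draw from $\mu$ equals $\ell$. By Fano's inequality, it is at most $(b/400+\ln2)/(b\ln2)\le1/100$. Her expected reward at the visit is at most $\Delta\,\mathbb E|\sum_l\mu_l\xi_l|\le\Delta/10$. The case $r=0$ follows, since $0.9/e>0.33$.

For $r\ge1$, let the stage lie in block $t$, and condition on $z^*_{<t}$. Generate the tables as follows. For each child $v$, draw independent uniform tables $K_v^0,K_v^1$ on the leaves below $v$. Let $\beta_v$ indicate that $v$ is linked. Set $K_v=K_v^1$, and set $K=K_v^{\beta_v}$ below $v$.

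Let $\omega$ collect all the randomness, other than $\beta$, that determines the records so far. Given $\omega$, the vector $\beta$ affects only the copies on the path in earlier blocks, which have at most $bn_{r-1}$ users. If $\beta$ were uniform, independence of its bits and (6) would give
$$\sum_vI(\beta_v;\mathcal B\mid\omega)\le bn_{r-1}.$$
Let $v^*$ be a uniform child. By Pinsker's inequality, the laws of $(\omega,v^*,\mathcal B)$ given $\beta_{v^*}=1$ and given $\beta_{v^*}=0$ have total variation distance at most
$$\sqrt{2bn_{r-1}/M}=1/(10k).$$
The first law is that of $\mathcal I_r$. The regret of the marked user is a function of this triple, so its two means differ by at most $\Delta N/(5k)$.

Under the second law, the table $K_{v^*}-c_{v^*}$ is uniform. This table and all records outside copy $v^*$ are jointly independent of the underlying copy of $\mathcal I_{r-1}$. Condition on them and on $v^*$. Then $\mathcal B$ is an $\varepsilon$-private function of that copy, and each $\chi'$ is determined by $\chi$. The induction hypothesis applies and proves the claim.

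Take $\mathcal B$ to be the board at the end of the stage, and let $C$ be the set of marked users of $\mathcal I_k$. Summing over stages gives expected regret at least $0.13\,b^k\Delta N=\Omega(|C|\sqrt{bN})$. Some realization of the instance attains this. □

## C Technical Lemmas

**Lemma 8.** *Let $Y_s$ be a finite adapted sequence of indicators with conditional means $p_s$. Each of the events $\sum p_s>2\sum Y_s+2\lambda$ and $\sum Y_s>2\sum p_s+\lambda$ has probability at most $e^{-\lambda}$.*

**Proof.** Both $\exp\sum(p_s/2-Y_s)$ and $\exp\sum(Y_s-2p_s)$ are supermartingales. Apply Markov's inequality. □

**Lemma 9.** *Fix $\theta$ and an item set, and let $\Delta_a$ be the true gap of item $a$. For $g$ in the unit ball, put*
$$\alpha(g)=\max_a\big\{|(g-\theta)^\top x_a|-\Delta_a/4\big\}\in[0,2].$$
*The policy $\pi=\mathrm{IGW}(g,\gamma)$ has expected regret at most $\frac43(L/\gamma+2\alpha(g))$. For any $g'$ in the unit ball, with $e=\sum_a\pi(a)((g'-\theta)^\top x_a)^2$,*
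$$\alpha(g')\le8\min\{\gamma e,1\}+L/\gamma+\alpha(g)/16 .$$

**Proof.** Let $\hat\Delta_a$ be the gap of $a$ under $g$. The definition of $\alpha$ gives
$$\hat\Delta_a\le\tfrac54\Delta_a+2\alpha(g),\qquad\Delta_a\le\tfrac43\big(\hat\Delta_a+2\alpha(g)\big).$$
The regret bound follows from $\sum_a\pi(a)\hat\Delta_a\le L/\gamma$. Every $a$ has $\pi(a)\ge1/(L+\gamma\hat\Delta_a)$, so
$$|(g'-\theta)^\top x_a|\le\sqrt{\gamma e\,(L/\gamma+\hat\Delta_a)}\le8\gamma e+\tfrac1{32}\big(L/\gamma+\tfrac54\Delta_a+2\alpha(g)\big).$$
Subtract $\Delta_a/4$, and use $\alpha(g')\le2$ when $\gamma e>1$. □

**Lemma 10.** *For a fixed $g$ and an i.i.d. sample, each implication in Lemma 6(c) fails with probability at most $e^{-\lambda/8}$.*

**Proof.** By Hoeffding's inequality, it suffices to show that each block gives the required answer with probability at least $3/4$.

Condition on the item sets of a block, and take inverses on the range of $\Sigma$. Put
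$$A_s=\Sigma^{-1/2}\Sigma_s\Sigma^{-1/2},\qquad v_s=r_s\Sigma^{-1/2}x_s,\qquad e_s=e(g;\mathcal X_s),\qquad S=\sum_se_s .$$
The $A_s$ sum to a projection of rank at most $d$. The $v_s$ are independent, with means $m_s=\Sigma^{-1/2}\Sigma_s(\theta_i-g)$ and covariances $C_s\preceq5A_s$. With $\bar m=\sum_sm_s$, we have $\|\bar m\|^2=S$ and $\|m_s\|^2\le\|A_s\|e_s$.

Since $U=\sum_{s\ne s'}v_s^\top v_{s'}$, its conditional mean $\mu$ satisfies
$$\sum_s(1-\|A_s\|)e_s\le\mu\le S .$$
At most $2d$ visits have $\|A_s\|>1/2$, and every $e_s$ is at most $4$. Therefore
$$S\le2\mu+8d,\qquad\sum_s\min\{\gamma_ke_s,1\}\le2\gamma_k\mu+2d.\tag{7}$$
The conditional variance of $U$ is
$$4\sum_s(\bar m-m_s)^\top C_s(\bar m-m_s)+2\sum_{s\ne s'}\operatorname{tr}(C_sC_{s'})\le80S+50d\le160\mu+690d .$$
By Chebyshev's inequality, with probability at least $7/8$,
$$|U-\mu|\le\mu/2+715\sqrt d.\tag{8}$$

Suppose $N_k\bar e(g)\le16\lambda^2$. Then $\mathbb ES\le16\lambda$, so $\mu\le128\lambda$ with probability at least $7/8$. Together with (8), this gives $U\le\lambda^2\sqrt d$.

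Suppose instead that $u(g)>16\lambda^3\sqrt d\,L/\gamma_k$. Since $u(g)\le1$, we have $\gamma_k\ge\sqrt d$. The sum in (7) has i.i.d. terms in $[0,1]$, and its mean exceeds $16\gamma_k\lambda^2\sqrt d\ge32$. By Chebyshev's inequality, it is at least half its mean with probability at least $7/8$. Then (7) gives $\mu\ge(4\lambda^2-1)\sqrt d$, and (8) gives $U>\lambda^2\sqrt d$. □

**Lemma 11.** *Let $a$ be uniform on $\{\pm1\}^s$, let $N\ge s$, and put $\Delta^2=s/(4000N)$. Let linearly independent features $\phi_1,\dots,\phi_s$ be determined by a variable $S$ independent of $a$. Suppose that $\phi_j$ has mean reward $\Delta a_j$, with standard normal noise. A user makes $N'\in[N,8N]$ visits, and each time is offered two independent uniform draws from $\{\pm\phi_j\}$.*

*Her record $Z$ satisfies $I(a;Z\mid S)\le s/500$. If a variable $V$ determines $S$, $Z$ and her recommendations, and $I(a;V)\le s/100$, then her expected regret is $\Omega(\sqrt{sN})$.*

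**Proof.** Comparing her $2N'$ potential rewards with pure noise gives $I(a;Z\mid S)\le N'\Delta^2\le s/500$.

Let $\mu_j=\mathbb E[a_j\mid V]$. Pinsker's inequality and the independence of the signs give $\sum_j\mathbb E\mu_j^2\le2I(a;V)\le s/50$. Let $n_j$ be the number of offered items with index $j$. It is binomial, and $\mathbb En_j^2\le6N'^2/s^2$. By Cauchy–Schwarz, her expected reward is at most
$$\Delta\sum_j\mathbb E\big[n_j|\mu_j|\big]\le\Delta\sqrt{6N'^2/s}\,\sqrt{s/50}<0.35\,\Delta N'.$$
Always taking the better item earns $\Delta N'/2$ in expectation. Her regret is therefore at least $0.15\,\Delta N=\Omega(\sqrt{sN})$. □
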